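\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\newcommand{\NP}{\mathsf{NP\text{-}SRPT}}
\newcommand{\MGN}{\mathsf{M}/\mathsf{G}/\mathsf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Non-Preemptivity as a Time Shift: A Short Proof of Heavy-Traffic Optimality of NP-SRPT with Bounded Tasks and Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiprocessor multitask scheduling, a job is a sequence of tasks, some of which cannot be interrupted, and it uses one machine at a time. Li proved that the $\NP$ algorithm has asymptotically optimal mean response time in the $\MGN$ queue as the load $\rho$ tends to $1$, provided that task sizes are bounded and the job size $p$ satisfies $\E[p^2(\log p)^+]<\infty$. We give a short proof of this theorem, for a fixed number of machines and a fixed job size distribution, under the weaker condition $\E[p^2]<\infty$. The algorithm is analyzed by two deterministic workload inequalities, and their right-hand sides are evaluated by the Pollaczek--Khinchine formula. The main observation is that non-preemptive tasks of length at most $\eta$ only shift the comparison with a fast single server by $\eta$ units of time. The same observation gives a competitive ratio of $\ln\alpha+\beta+2$, where $\alpha$ and $\beta$ are the largest job size and $\eta$, each divided by the smallest job size. A five-job example shows that the ratio $\ln\alpha+\beta+1$ stated by Li does not hold in general.
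\end{abstract}

\section{Introduction}

The response time of a job is the time from its release to its completion. On one machine with free preemption, the \emph{Shortest Remaining Processing Time} (SRPT) rule minimizes total response time \cite{schrage}. On several machines it can be far from optimal in the worst case \cite{lr}. Under Poisson arrivals and a tail condition on job sizes, however, its relative loss vanishes as the load approaches capacity \cite{gsh}.

Many jobs can be interrupted only at certain points. Li \cite{li} models such a job as a sequence of tasks, some of them non-preemptive, and studies $\NP$, which lets every started non-preemptive task finish and otherwise follows SRPT. The main result of that paper \cite[Theorem 2]{li} is that $\NP$ is still optimal in heavy traffic. Its proof, like the proofs for preemptive jobs, combines a stochastic analysis of the multiserver system with a separate study of single-server SRPT. This raises a question:

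\begin{center}
\textit{Does heavy-traffic optimality follow from deterministic accounting of work and the mean workload of one server?}
\end{center}

\subsection{Contributions}

We show that it does. Throughout, a job uses one machine at a time and non-preemptive tasks have length at most $\eta$.

\begin{itemize}
\item In Section~\ref{sec:heavy} we prove Li's heavy-traffic theorem, for fixed $N$ and $\eta$ and every fixed job size distribution with $\E[p^2]<\infty$ (Theorem~\ref{thm:main}). No density is needed. The entire proof is in Sections~\ref{sec:model}, \ref{sec:work} and~\ref{sec:heavy}. Non-preemptivity adds only $\eta$ to our bound on mean response time, whereas in \cite[Theorem 3]{li} the term $\eta$ is multiplied by $\log\frac{1}{1-\rho}$.

\item Li's other principal claim is a competitive ratio of $\ln\alpha+\beta+1$ \cite[Theorem 1]{li}. In Section~\ref{sec:det} we give a counterexample to this bound and prove it with $2$ in place of $1$. The heavy-traffic proof does not depend on this part.
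\end{itemize}

We do not treat the extensions in \cite{li} to unbounded non-preemptive tasks or to unknown job sizes.

\subsection{Analytical challenges and our approach}

Three points need an argument.

\emph{Blocking.} A short job may wait while long jobs finish their tasks. As long as some short job waits, no long job starts another task, so the blocking is over after $\eta$ units of time. We therefore compare the algorithm at time $t$ with a fast single server at time $t-\eta$, and count separately the jobs released in between (Lemma~\ref{lem:shift}).

\emph{Idle machines.} A few long jobs may hold much work and still leave machines idle. We count the work of these jobs $N$ times. Serving one of them is then as good as using all the machines, and they are too rare to use up the spare capacity (Lemma~\ref{lem:total}).

\emph{Growth of the optimum.} These two steps leave an error of order $\log\frac{1}{1-\rho}$, which must be small compared with the optimum. Our benchmark is an explicit integral. Restricting it to a single interval shows that it grows faster than the error.

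\subsection{Related Work}

\paragraph{Tagged-job proofs}
Grosof, Scully and Harchol-Balter \cite{gsh} proved heavy-traffic optimality of preemptive multiserver SRPT, and Li \cite{li} follows their method. One couples the system to single-server SRPT, divides the work that delays a tagged job into four kinds, bounds the delay by a busy period, and applies PASTA. The last step imports the fact that the mean response time of single-server SRPT is $\omega(\log\frac{1}{1-\rho})$. This is taken from \cite{lwz} in \cite{gsh}, and from \cite{sgh} in \cite{li}. It is the origin of Li's moment condition.

\paragraph{Work-decomposition proofs}
For preemptive jobs, Scully, Grosof and Harchol-Balter \cite{sgh} replaced the tagged job by an identity that expresses the number of jobs as an integral of workloads, now called WINE \cite{thesis}. They bound the integrand by a stationary work decomposition law. This route also needs a separate growth theorem for SRPT. Its extension by Hong and Scully to renewal arrivals and setup times keeps the condition $\E[p^2(\log p)^+]<\infty$ for multiple servers \cite[Theorem 4.3]{hs}.

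\paragraph{What is borrowed}
We use WINE, which for known sizes has a one-line proof, and the idea of splitting its integral into ranges \cite{sgh}. Li uses WINE for the competitive ratio, and \cite{wg} uses it for lower bounds. The backward interval in Lemma~\ref{lem:shift} is in the manner of \cite{lr,gsh}. For $\eta=0$ that lemma is essentially the refined coupling in \cite[Section 5.3]{gsh}, including the comparison with small jobs only and the factor that counts the machines serving them. Charging for the arrivals during a delay has a precedent in the treatment of setup times in \cite{hs}.

What we add is the time shift, the use of reweighted long jobs, and the direct estimate of the benchmark. With these, the proof needs no tagged job, busy period formula, PASTA or work decomposition law. It also needs no result about single-server SRPT, not even its optimality.

\subsection{Paper organization}
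Section~\ref{sec:model} gives the model and the benchmark. Section~\ref{sec:det} contains the deterministic analysis, Section~\ref{sec:heavy} proves the main theorem, and Section~\ref{sec:con} concludes.

\section{Model and preliminaries}\label{sec:model}

\paragraph{Deterministic Model}
There are $N$ machines of unit speed. Job $j$ has release time $r_j\ge0$ and size $p_j>0$. Every bounded interval contains finitely many releases. A job consists of finitely many tasks, which are executed one after another, as in \cite[Section V-D]{li}. A non-preemptive task runs to completion once started and has length at most $\eta$. Preemptive tasks may have any length.

A job is \emph{alive} from its release until its completion, and it \emph{waits} when it is alive but not in service. For a schedule $\pi$, let $n^\pi(t)$ be the number of alive jobs and $W^\pi(t)$ their total remaining work. Let $W^\pi_y(t)$ be the part of this work that belongs to jobs with remaining work at most $y$. Since $\int_x^\infty xy^{-2}\dd y=1$ for $x>0$, summing over alive jobs gives the WINE identity
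\begin{equation}\label{eq:wine}
n^\pi(t)=\int_0^\infty \frac{W^\pi_y(t)}{y^2}\dd y .
\end{equation}

\paragraph{The benchmark}
Let $A_y[s,t]$ be the total size of the jobs with $p_j\le y$ released in $[s,t]$, and define $A_y(s,t]$ likewise. Put
\begin{align*}
V_y(t)&=\sup_{s\le t}\big\{A_y[s,t]-N(t-s)\big\},\\
L(t)&=\int_0^\infty \frac{V_y(t)}{y^2}\dd y .
\end{align*}
Thus $V_y$ is the workload of one server of speed $N$ that receives only the jobs of size at most $y$. It is zero for $t<0$. No schedule does more than $N(t-s)$ work in $[s,t]$, so every $\pi$ satisfies
\begin{equation}\label{eq:lower}
V_y(t)\le W^\pi_y(t),\qquad\text{and hence}\qquad L(t)\le n^\pi(t).
\end{equation}
This holds even if $\pi$ knows the future, interrupts any task, or runs a job on several machines at once.

\paragraph{Stochastic Model}
The system starts empty and jobs arrive in a Poisson process of rate $\lambda$. Their sizes are independent copies of $p>0$, independent of the arrival times. We choose the time unit so that $\E[p]=1$, and write
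\[
\rho=\lambda/N\in(0,1),\qquad \eps=1-\rho,\qquad m=\E[p^2]\ge1 .
\]
We express mean response time in the form given by Little's law,
\begin{equation}\label{eq:little}
\E[F^\pi_\rho]=\frac1\lambda\limsup_{T\to\infty}\frac1T\int_0^T\E[n^\pi(t)]\dd t ,
\end{equation}
which makes sense for every policy. For $\NP$ it is the usual steady-state mean (Section~\ref{sec:disc}). The infimum over policies is denoted by $\E[F^{\pi^*}_\rho]$. The proof uses one classical result.

\begin{fact}[Pollaczek--Khinchine formula; see \cite{asmussen}]\label{fact:pk}
An initially empty server of speed $N$ receives i.i.d.\ amounts of work $X\ge0$ at the epochs of an independent Poisson process of rate $\lambda$. If $\lambda\E[X]<N$ and $\E[X^2]<\infty$, then its mean workload at time $t$ increases, as $t\to\infty$, to
\[
\frac{\lambda\E[X^2]}{2(N-\lambda\E[X])}.
\]
\end{fact}

\section{$\NP$ Algorithm and Competitive Ratio Analysis}\label{sec:det}

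\begin{definition}[$\NP$ \cite{li}]
A job in the middle of a non-preemptive task keeps its machine. The other machines go to the other alive jobs in increasing order of remaining work, with ties broken in order of arrival. A machine idles only if no job waits.
\end{definition}

The set of jobs in service changes only at releases and task completions, and we take it to be right-continuous in time. Quantities without a superscript refer to $\NP$. Let $b_y(t)$ be the number of jobs in service at time $t$ with remaining work at most $y$.

\subsection{Upper bounds on relevant work and total work}\label{sec:work}

\begin{lemma}[Time shift]\label{lem:shift}
For every input, every $y>0$ and every $t\ge0$,
\[
W_y(t)\le V_y(t-\eta)+A_y(t-\eta,t]+y\,b_y(t).
\]
\end{lemma}

\begin{proof}
Call an alive job \emph{small} while its remaining work is at most $y$, and \emph{large} otherwise. If no small job waits at time $t$, then $W_y(t)\le y\,b_y(t)$ and we are done.

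Otherwise, let $[u,t]$ be the longest interval ending at $t$ at every moment of which some small job waits. Let $K$ be the set of at most $N$ jobs in service just before $u$, with $K=\emptyset$ if $u=0$. During $[u,t]$ all machines are busy, and a large job is served only to finish a non-preemptive task begun before $u$. This has three consequences.
\begin{enumerate}[label=(\alph*)]
\item Every large job served in $[u,t]$ belongs to $K$, and such service ends by time $u+\eta$. So small jobs receive at least $N(t-u-\eta)^+$ service in $[u,t]$.
\item A job outside $K$ that is small at some time in $[u,t]$ was released in $[u,t]$ with size at most $y$. Indeed, the jobs waiting just before $u$ were large, and by (a) a large job outside $K$ stays large.
\item At most $b_y(t)$ jobs of $K$ are small at some time in $[u,t]$. Indeed, the $N-b_y(t)$ large jobs in service at time $t$ belong to $K$ and have never been small.
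\end{enumerate}
The jobs in (b) bring $A_y[u,t]$ work, and each job in (c) brings at most $y$ work as a small job. Subtracting the service in (a),
\[
W_y(t)\le A_y[u,t]-N(t-u-\eta)^++y\,b_y(t).
\]
If $u>t-\eta$, the claim follows from $A_y[u,t]\le A_y(t-\eta,t]$. If $u\le t-\eta$, it follows from
\[
A_y[u,t-\eta]-N(t-\eta-u)\le V_y(t-\eta).\qedhere
\]
\end{proof}

For very large $y$ the term $y\,b_y(t)$ is wasteful, and we use the total work instead. Fix $R>0$. Give weight $N$ to the jobs with $p_j>R$ and weight $1$ to the others. Let $\widehat V(t)$ be the workload of one server of speed $N$ that receives every job with its size multiplied by its weight.

\begin{lemma}[Reweighting]\label{lem:total}
For every input and every $t\ge0$,
\[
W(t)\le\widehat V(t)+NR .
\]
\end{lemma}

\begin{proof}
Let $Z\ge W$ be the weighted remaining work under $\NP$. When $Z>NR$, either all machines are busy, or fewer than $N$ jobs are alive, all are in service, and one has weight $N$. In both cases $Z$ falls at rate at least $N$. Now $\widehat V$ has the same jumps as $Z$ and falls at rate at most $N$. So $Z-\widehat V$ is continuous, starts at $0$, and cannot increase while it exceeds $NR$.
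\end{proof}

These two lemmas are all that Section~\ref{sec:heavy} needs from this section.

\subsection{Performance Analysis of $\NP$}

For a finite set $\mathcal J$ of jobs, let $\alpha=p_{\max}/p_{\min}$, $\beta=\eta/p_{\min}$ and $P=\sum_jp_j$. The total response time of a schedule is $F^\pi=\int_0^\infty n^\pi(t)\dd t$.

\begin{theorem}\label{thm:cr}
For every finite input and every schedule $\pi$ that runs each job on at most one machine at a time,
\[
F^{\NP}\le F^\pi+|\mathcal J|\,\eta+(\ln\alpha+1)P .
\]
In particular, $\NP$ is $(\ln\alpha+\beta+2)$-competitive.
\end{theorem}

\begin{proof}
Let $D_y=\int_0^\infty(W_y(t)-W_y^\pi(t))\dd t$. By \eqref{eq:wine}, $F^{\NP}-F^\pi=\int_0^\infty D_y\,y^{-2}\dd y$.

Let $y<p_{\min}$. If a small job waited at time $t$, there would be more than $b_y(t)$ small jobs, contrary to (b) and (c) above. So each job does its last $y$ units of work without interruption and contributes $y^2/2$ to $\int W_y\dd t$. Under $\pi$ it contributes at least as much. Hence $D_y\le0$.

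Let $y\ge p_{\min}$. Replacing $y$ by $\min(y,p_{\max})$ does not change $W_y$, $V_y$ or $A_y$. Apply Lemma~\ref{lem:shift} at this level and integrate over time. By \eqref{eq:lower} and $\int b_y\dd t\le P$,
\[
D_y\le\eta\sum_{j:\,p_j\le y}p_j+\min(y,p_{\max})\,P .
\]
Integrating against $y^{-2}\dd y$ over $[p_{\min},\infty)$ gives the inequality. The ratio follows from $|\mathcal J|\eta\le\beta P$ and $P\le F^\pi$.
\end{proof}

\subsection{Competitive ratio lower bound}

\begin{proposition}
There is an input on two machines on which the total response time of $\NP$ exceeds $\ln\alpha+\beta+1$ times the optimum.
\end{proposition}

\begin{proof}
Release five jobs of size $1$ at times $0,0,0,\frac32,\frac32$. Each has $20$ non-preemptive tasks of length $\frac1{20}$, so $\ln\alpha+\beta+1=\frac{21}{20}$. Under $\NP$ the completion times are $1,1,2,\frac52,3$, and the total response time is $\frac{13}2$.

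Instead, run the pairs $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ for half a time unit each, and then run jobs $4$ and $5$. The completion times are $1,\frac32,\frac32,\frac52,\frac52$, and the total response time is $6$. The ratio is therefore at least $\frac{13}{12}>\frac{21}{20}$.
\end{proof}

The argument for the smaller constant, in the proof of \cite[Lemma 3]{li}, omits the part of the error integral outside $[p_{\min},p_{\max}]$. Li's heavy-traffic theorem does not rely on that step.

\section{Asymptotic Optimality of $\NP$ with Poisson Arrival}\label{sec:heavy}

\begin{theorem}\label{thm:main}
Fix $N$, a bound $\eta<\infty$ on the length of non-preemptive tasks, and a job size distribution with $\E[p^2]<\infty$. Then in the $\MGN$ queue,
\[
\lim_{\rho\to1}\frac{\E[F^{\NP}_\rho]}{\E[F^{\pi^*}_\rho]}=1 .
\]
\end{theorem}

Since $\E[p^2(\log p)^+]<\infty$ implies $\E[p^2]<\infty$, this contains \cite[Theorem 2]{li}.

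\subsection{Average response time bound}

By Fact~\ref{fact:pk} with $X=p\mathbf 1\{p\le y\}$, the mean $\E[V_y(t)]$ increases to
\begin{equation}\label{eq:v}
v_y=\frac{\rho\,\E[p^2;\,p\le y]}{2\,(\eps+\rho\,\E[p;\,p>y])}.
\end{equation}
By monotone convergence, $\E[L(t)]$ increases to
\[
\ell_\rho=\int_0^\infty\frac{v_y}{y^2}\dd y .
\]
This is at most $1/(2\eps)$, because $\int_0^\infty\E[p^2;p\le y]\,y^{-2}\dd y=\E[p]=1$.

\begin{theorem}\label{thm:bound}
Suppose that $\E[p]=1$, $m=\E[p^2]<\infty$, and non-preemptive tasks have length at most $\eta$. For every $\rho\in(0,1)$ we have $\E[F^{\pi^*}_\rho]\ge\ell_\rho/\lambda$ and
\[
\E[F^{\NP}_\rho]\le\frac{\ell_\rho}{\lambda}+\eta+\ln\frac{2Nm}{1-\rho}+\frac3\rho .
\]
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:lower} and \eqref{eq:little}.

For the upper bound, take $R=2Nm/\eps>1$. In \eqref{eq:wine}, use Lemma~\ref{lem:shift} for $y\le R$. For $y>R$, use $W_y\le W$ and Lemma~\ref{lem:total}. This gives
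\begin{equation}\label{eq:count}
n(t)\le L(t-\eta)+a(t)+\int_0^R\frac{b_y(t)}{y}\dd y+\frac{\widehat V(t)}R+N,
\end{equation}
where $a(t)=\int_0^\infty A_y(t-\eta,t]\,y^{-2}\dd y$ is the number of releases in $(t-\eta,t]$. We take expectations and average over $t\in[0,T]$.

The first two terms contribute at most $\ell_\rho+\lambda\eta$.

Job $j$ is counted in $b_y$ for at most $\min(p_j,y)$ units of time, so the average of $\E[b_y(t)]$ is at most $\lambda\min(1,y)$. The third term thus contributes at most $\lambda(1+\ln R)$.

The weighted size $X$ of a job satisfies $\E[X^2]\le N^2m$ and
\[
\E[X]\le1+N\E[p;\,p>R]\le1+Nm/R=1+\eps/2 .
\]
Hence $N-\lambda\E[X]\ge N\eps/2$, and Fact~\ref{fact:pk} gives $\E[\widehat V(t)]\le\lambda Nm/\eps=\lambda R/2$. The fourth term thus contributes at most $\lambda/2$.

Add these bounds, divide by $\lambda=N\rho$, and use $\frac32+\frac1\rho\le\frac3\rho$.
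\end{proof}

\subsection{Optimality of $\NP$ with bounded task size}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:bound}, the ratio lies between $1$ and $1+O(\ln(1/\eps))/\ell_\rho$. It remains to show that $\ell_\rho/\ln(1/\eps)\to\infty$.

Put $z=\eps^{-1/3}$ and $\delta=\E[p^2;\,p>z]$. As $\rho\to1$ we have $z\to\infty$, and so $\delta\to0$. For $z\le y\le z^2$,
\[
\E[p^2;\,p\le y]\ge1-\delta,\qquad
y\,(\eps+\rho\,\E[p;\,p>y])\le z^{-1}+\delta .
\]
Substituting in \eqref{eq:v},
\[
\ell_\rho\ge\frac{\rho(1-\delta)}{2(z^{-1}+\delta)}\int_z^{z^2}\frac{\mathrm dy}{y}
=\frac{\rho(1-\delta)}{6(z^{-1}+\delta)}\,\ln\frac1\eps .
\]
The factor in front of the logarithm tends to infinity.
\end{proof}

\subsection{Discussions}\label{sec:disc}

\paragraph{Sequences of distributions}
The model in \cite{li} lets the size distribution change with $\rho$, although the growth theorem quoted there concerns a fixed distribution. Our proof also covers such sequences if the moment condition holds uniformly. After scaling to $\E[p]=1$, it uses only that $m$ is bounded, $\delta\to0$ and $\eta=O(\ln(1/\eps))$. The first two conditions hold whenever $p^2$ is uniformly integrable along the sequence, and in particular when $\E[p^2(\log p)^+]$ is bounded.

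\paragraph{Steady state}
The proof did not assume stability, which follows from it. We showed that $\E[W(t)]\le c$ for all $t$, with $c=(N+\lambda/2)R$. Work drains at rate at least $1$ while any is present. By Markov's inequality, the system is therefore empty at time $t+2c$ with probability at least $\frac12e^{-2\lambda c}$. When the jobs, including their division into tasks, are i.i.d., the system regenerates each time it empties. Empty periods have mean $1/\lambda$ and fill a positive fraction of time, so cycles have finite mean. The renewal-reward theorem then identifies \eqref{eq:little} with the steady-state mean response time of $\NP$.

\section{Conclusion}\label{sec:con}

When non-preemptive tasks have length at most $\eta$, inequality \eqref{eq:count} bounds the number of jobs under $\NP$ on every input. Its leading term is a lower bound for all schedules, delayed by $\eta$. Under Poisson arrivals with a fixed job size distribution of finite variance, the Pollaczek--Khinchine formula shows that this term dominates the others as $\rho\to1$. This proves Li's heavy-traffic theorem under a weaker moment condition.

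\begin{thebibliography}{10}

\bibitem{li}
W.~Li, ``On resolving non-preemptivity in multitask scheduling: An optimal algorithm in deterministic and stochastic worlds,'' arXiv:2411.06348, 2024.

\bibitem{schrage}
L.~Schrage, ``A proof of the optimality of the shortest remaining processing time discipline,'' \emph{Operations Research}, vol.~16, no.~3, 1968.

\bibitem{lr}
S.~Leonardi and D.~Raz, ``Approximating total flow time on parallel machines,'' \emph{Journal of Computer and System Sciences}, vol.~73, no.~6, 2007.

\bibitem{gsh}
I.~Grosof, Z.~Scully, and M.~Harchol-Balter, ``SRPT for multiserver systems,'' \emph{Performance Evaluation}, vol.~127--128, 2018. arXiv:1805.07686.

\bibitem{lwz}
M.~Lin, A.~Wierman, and B.~Zwart, ``Heavy-traffic analysis of mean response time under shortest remaining processing time,'' \emph{Performance Evaluation}, vol.~68, no.~10, 2011.

\bibitem{sgh}
Z.~Scully, I.~Grosof, and M.~Harchol-Balter, ``The Gittins policy is nearly optimal in the M/G/k under extremely general conditions,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~4, no.~3, 2020.

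\bibitem{thesis}
Z.~Scully, \emph{A New Toolbox for Scheduling Theory}, Ph.D. thesis, Carnegie Mellon University, 2022.

\bibitem{hs}
Y.~Hong and Z.~Scully, ``Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times,'' \emph{Performance Evaluation}, vol.~163, 2024. arXiv:2304.13231.

\bibitem{wg}
Z.~Wang and I.~Grosof, ``Novel lower bounds on M/G/k scheduling,'' arXiv:2502.08804, 2025.

\bibitem{asmussen}
S.~Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.

\end{thebibliography}

\end{document}
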